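# How many Gauss–Seidel sweeps does the balanced augmented Lagrangian method need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced augmented Lagrangian method is a preconditioned primal-dual hybrid gradient method whose dual step solves a linear system. For large problems this solve is replaced by a fixed number $p$ of two-block Gauss–Seidel sweeps, which makes the preconditioner nonsymmetric. We determine how large $p$ has to be. Suppose that the objective is $\mu$-strongly convex and the primal stepsize is $\tau$. Then $p\ge \frac1{16\tau\mu}+\frac12$ sweeps give convergence for every constraint matrix, whereas $p\le\frac1{16\tau\mu}$ sweeps can diverge. With three blocks and small $\tau\mu$, no number of sweeps works for all matrices. We then turn to the earth mover's distance, for which Ma, Cai, Jiang and Han left the convergence of the method open, and answer their question in the negative. Whatever the stepsizes, there are mass distributions for which the method has a nonconstant periodic orbit. This happens for every $p\ge2$ on the $4\times4$ grid, and for every $p\le126$ on the $256\times256$ grid of their experiments.

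## 1 Introduction

The subject of this paper is the convex program
$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad Kx=b,\tag{P}
$$
where $K\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $f$ is proper, closed and convex. Its dual is
$$
\min_{y\in\mathbb R^m}\ f^*(-K^{\mathsf T}y)+\langle b,y\rangle .\tag{D}
$$
Examples include basis pursuit, network flows and the earth mover's distance [10].

A standard solver is the primal-dual hybrid gradient (PDHG) method [4] in its preconditioned form [15]. Let $Q=\tau KK^{\mathsf T}+\theta I$ and take $\gamma Q$ as the dual preconditioner. For $\gamma=1$ this gives the balanced augmented Lagrangian method of He and Yuan [6]. Ma, Cai, Jiang and Han [14] proved convergence for all $\tau,\theta>0$ and $\gamma\ge3/4$, and called the resulting method eBALM.

Each step of eBALM solves a system $Qd=r$, which may be expensive. Split the rows of $K$ into two blocks such that the diagonal blocks $Q_{11},Q_{22}$ are positive definite. One Gauss–Seidel sweep is
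$$
d_1\leftarrow Q_{11}^{-1}(r_1-Q_{12}d_2),\qquad d_2\leftarrow Q_{22}^{-1}(r_2-Q_{21}d_1).
$$
Let $Br$ be the result of $p$ sweeps started from $d=0$. Replacing $Q^{-1}$ by $B$ gives the following method.

> **i-eBALM procedure for (P).** Fix $\tau,\gamma>0$, $\theta\ge0$ and an integer $p\ge1$. From $(x^k,y^k)$, compute
> $$
> \begin{aligned}x^{k+1}&=\operatorname{prox}_{\tau f}(x^k-\tau K^{\mathsf T}y^k),\\ y^{k+1}&=y^k+\gamma^{-1}B\big(K(2x^{k+1}-x^k)-b\big).\end{aligned}\tag{1.1}
> $$

For $\gamma=1$ this is the inexact preconditioned PDHG of Liu, Xu and Yin [12]. In [14, Section 5.3], method (1.1) with $p=2$ and $\theta=0$ is applied to the earth mover's distance. It outperforms a provably convergent symmetric variant there, but its own convergence is left open.

Existing theory says little about (1.1). The results for inexact PDHG in [16] assume summable errors. The results that allow a fixed number of inner iterations for merely convex $f$ use symmetric inner solvers [3, 11, 14], and $B$ is not symmetric.

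The closest result is that of [12]. It covers nonlinear dual subproblems and gives convergence of both sequences. It assumes that $f$ is $\mu$-strongly convex, together with coercivity and a Kurdyka–Łojasiewicz property on the dual side. Its conditions amount to $\tau\mu>\sqrt2$ and a lower bound on $p$ that depends on the conditioning of $Q$. Strong convexity or second-order growth is also used in [7, 13] to absorb other nonsymmetric perturbations of PDHG.

We therefore ask: *how many sweeps does (1.1) need, and is there always a finite number that suffices?* Our answer has three parts.

Firstly, let $f$ be $\mu$-strongly convex. We prove that $x^k$ converges to the solution, with square-summable KKT residuals, whenever
$$
p\ge\frac1{16\tau\mu}+\frac12,\qquad \gamma\ge\frac34+\frac1{4p}.\tag{1.2}
$$
This condition involves neither $K$ nor $\theta$, and it can be met for every $\tau$. For example, with $\gamma=1$ two sweeps suffice as soon as $\tau\mu\ge1/24$.

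Secondly, we show that the method can diverge when $p\le1/(16\tau\mu)$. The required number of sweeps is thus known to within one. We also show that no analogous bound holds for three blocks.

Thirdly, we prove that (1.1) can cycle on the earth mover's distance problem itself, for all $\tau,\gamma,\theta$. This covers the grid and all parameter values used in [14]. On the $4\times4$ grid it happens however large $p$ is.

Section 2 collects preliminaries. Section 3 proves convergence under (1.2) and the tightness of this condition. Section 4 treats the earth mover's distance, and Section 5 concludes. No proof relies on numerical experiments.

## 2 Notations and Preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathrm i$ is the imaginary unit, and $z^*$ is the conjugate transpose of a complex vector $z$. We assume that (P) has a saddle point $(x^\star,y^\star)$, that is, $-K^{\mathsf T}y^\star\in\partial f(x^\star)$ and $Kx^\star=b$. As in [14], the KKT residual is
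$$
\mathcal R(x,y)=\max\{\operatorname{dist}(0,\partial f(x)+K^{\mathsf T}y),\ \|Kx-b\|\}.
$$
The inner solver affects the primal iterates only through
$$
W:=\gamma^{-1}\tau K^{\mathsf T}BK .
$$

We use the classical normal form of two projectors.

**Lemma 2.1** (see [5]). *Let $P_1,P_2$ be orthogonal projectors on a Euclidean space. The space is an orthogonal sum of common invariant subspaces of dimension one or two. On each two-dimensional summand, in suitable orthonormal coordinates, $P_1$ and $P_2$ project onto the lines through $(\cos\frac\phi2,\sin\frac\phi2)$ and $(\cos\frac\phi2,-\sin\frac\phi2)$, where $0<\phi<\pi/2$.*

The next lemma is a discrete form of the inequality of Zames and Falb [17]. See [9] for the use of such inequalities in optimization.

**Lemma 2.2.** *Let $F\ge0$ be closed and convex with $F(0)=0$. Let $\xi^k\in\partial F(z^k)$ for $k\ge1$, and put $\xi^k=0$ for $k\le0$. Then for all $j,T\ge1$,*
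$$
\sum_{k=1}^T\langle z^k,\xi^k-\xi^{k-j}\rangle\ge0 .
$$

*Proof.* Since $z^k\in\partial F^*(\xi^k)$, the $k$-th term is at least $F^*(\xi^k)-F^*(\xi^{k-j})$. Sum over $k$ and use $F^*\ge0$ and $F^*(0)=0$. ∎

## 3 The i-eBALM and its Convergence

### 3.1 Equivalence of the Sweeps and Alternating Projections

Put $\hat K=[K,\ \sqrt{\theta/\tau}\,I]$, so that $Q=\tau\hat K\hat K^{\mathsf T}$. Let $P_j$ be the orthogonal projector onto the kernel of the $j$-th row block $\hat K_j$. The following is the familiar relation between the Gauss–Seidel and Kaczmarz methods [2].

**Lemma 3.1.** *The matrix $\gamma W$ is the leading $n\times n$ block of $I-(P_2P_1)^p$. For sweeps over three blocks, the same holds with $P_3P_2P_1$.*

*Proof.* Let $r=\hat Kz$. Updating block $j$ adds $(\tau\hat K_j\hat K_j^{\mathsf T})^{-1}\hat K_j(z-\tau\hat K^{\mathsf T}d)$ to $d_j$. This multiplies $z-\tau\hat K^{\mathsf T}d$ by $P_j$. Hence $I-\tau\hat K^{\mathsf T}B\hat K=(P_2P_1)^p$, and likewise for three blocks. ∎

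This bounds the asymmetry of $W$ independently of $K$. For $p=1$ the numerical range in question is described in [8].

**Lemma 3.2.** *Let $z\in\mathbb C^n$ be a unit vector and write $\gamma z^*Wz=\alpha+\mathrm i\beta$. Then*
$$
0\le\alpha\le1+\frac1{8p},\qquad|\beta|\le\frac1{4\sqrt p},\qquad|\beta|\le\frac{\alpha}{\sqrt{4p-1}} .\tag{3.1}
$$
*Moreover, $\alpha>0$ unless $Kz=0$.*

*Proof.* The inequalities (3.1) define a convex set, so it suffices to check them for $I-(P_2P_1)^p$ on each summand of Lemma 2.1. On a one-dimensional summand this operator is $0$ or $1$. On a two-dimensional summand, with $c=\cos\phi$, it equals
$$
\begin{pmatrix}\alpha_1&-\beta_0\\ \beta_0&\alpha_2\end{pmatrix},\qquad
\begin{aligned}
\alpha_1&=1-\tfrac12c^{2p-1}(1+c),\\
\alpha_2&=1+\tfrac12c^{2p-1}(1-c),\\
\beta_0&=\tfrac12c^{2p-1}\sqrt{1-c^2}.
\end{aligned}\tag{3.2}
$$
Thus $\alpha=\alpha_1|z_1|^2+\alpha_2|z_2|^2$ and $|\beta|\le2\beta_0|z_1||z_2|$. For $s\in[0,1]$,
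$$
s^{2p-1}(1-s)\le\tfrac1{2p}\big(1-\tfrac1{2p}\big)^{2p-1}\le\tfrac1{4p}.
$$
Taking $s=c$ and $s=c^2$ gives the first two bounds. Since $\alpha_1\alpha_2+\beta_0^2=1-c^{2p}$,
$$
\frac{\beta_0^2}{\alpha_1\alpha_2+\beta_0^2}=\frac{c^{4p-2}}{4(1+c^2+\dots+c^{2p-2})}\in\Big[\frac{c^{4p-2}}{4p},\ \frac1{4p}\Big].\tag{3.3}
$$
Therefore $|\beta|\le\alpha\beta_0/\sqrt{\alpha_1\alpha_2}\le\alpha/\sqrt{4p-1}$. Finally, the symmetric part is positive definite on every summand except those with $P_1=P_2=1$, and these span $\ker\hat K$. ∎

### 3.2 Global Convergence and Sublinear Rate

The main estimate is a positivity property on the unit circle. Here and below, $q$ is a complex variable and $w=1-q$.

**Lemma 3.3.** *Let $h=1/(16p-8)$ and $\gamma\ge\frac34+\frac1{4p}$. Define*
$$
G_\varepsilon(q)=(2+\varepsilon+w)\Big(wI+\frac{1-w^2}{w+h}\,W\Big).
$$
*There are $\varepsilon,c_0>0$ such that, for all $|q|=1$ and $z\in\mathbb C^n$,*
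$$
\operatorname{Re}z^*G_\varepsilon(q)z\ge c_0\big(|w|^2\|z\|^2+\operatorname{Re}z^*Wz\big).\tag{3.4}
$$

*Proof.* Let $\|z\|=1$, with $\alpha,\beta$ as in Lemma 3.2. Put
$$
\eta=\frac h{2+h}\le\frac1{17},\qquad \delta=\frac1{\sqrt{4p-1}},\qquad\text{so that}\quad\delta^2=\frac{8\eta}{1+7\eta}.
$$
By continuity we may assume that $q=(1-\mathrm it)/(1+\mathrm it)$ with $t$ real. By conjugation we may assume $t\ge0$. Direct expansion gives
$$
\operatorname{Re}\,w(2+w)=\frac{8t^4}{(1+t^2)^2},\qquad
\frac{(2+w)(1-w^2)}{w+h}=\frac{(1-\eta)(U-6t^6-\mathrm iV)}{(1+t^2)^2(\eta^2+t^2)},
$$
where $U-6t^6-\mathrm iV=(1+2\mathrm it)(1+3\mathrm it)(1-\mathrm it)^3(\eta-\mathrm it)$, that is,
$$
U=\eta+(2+6\eta)t^2+(4+13\eta)t^4,\qquad V=(1-2\eta)t+(6-4\eta)t^3+(13+6\eta)t^5 .
$$

We claim that $\operatorname{Re}z^*G_0z\ge c_1\alpha$ for a constant $c_1>0$. This is clear if $\alpha=0$, since then $\beta=0$. Otherwise put $r=|\beta|/\alpha\le\delta$ and $\kappa=8\gamma/\alpha-6$. The formulas above give
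$$
\operatorname{Re}z^*G_0z\ge\frac{(1-\eta)\alpha}{\gamma}\cdot\frac{U+\kappa t^6-rV}{(1+t^2)^2(\eta^2+t^2)}.\tag{3.5}
$$

The first bound in (3.1) yields $\kappa\ge10/(8p+1)$. We also have $\kappa\ge17r^2$. To see this, let $s=r\sqrt p\le1$.

- If $s\le1/4$, then $17r^2\le17/(16p)\le10/(8p+1)$.
- If $s>1/4$, the second bound in (3.1) gives $1/\alpha\ge4s$. Hence $p\kappa\ge p(24s-6)+8s\ge32s-6\ge17s^2$.

Consequently $\kappa\ge16r^2+\kappa_0$, where $\kappa_0=10/(17(8p+1))$. Moreover,
$$
16r^2t^6-r(13+6\eta)t^5\ge-\tfrac1{64}(13+6\eta)^2t^4\ge-3t^4 .
$$
Thus $U+\kappa t^6-rV$ is at least $\kappa_0t^6$ plus the quartic
$$
\begin{aligned}
&\eta-\delta(1-2\eta)t+(2+6\eta)t^2-\delta(6-4\eta)t^3+(1+13\eta)t^4\\
&\quad=\eta\Big(1-\frac{\delta(1-2\eta)}{2\eta}t+4t^2\Big)^2+t^2\Big(\frac{10-11\eta}4\delta^2-(2+4\eta)\delta t+(1-3\eta)t^2\Big).
\end{aligned}
$$
For $\eta\le1/17$ we have $(2+4\eta)^2<5<(10-11\eta)(1-3\eta)$, so the last bracket is positive. The quartic is therefore positive for all $t$. Hence the last fraction in (3.5) is bounded below by a positive constant, and the claim follows.

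To finish, note that on the unit circle $\operatorname{Re}w=|w|^2/2$ and $|(1-w^2)/(w+h)|\le3/h$. Since $|\alpha+\mathrm i\beta|\le2\alpha$,
$$
\operatorname{Re}z^*G_\varepsilon z\ge\frac\varepsilon2|w|^2+\Big(c_1-\frac{6\varepsilon}{\gamma h}\Big)\alpha .
$$
Any sufficiently small $\varepsilon>0$ gives (3.4). ∎

**Theorem 3.4.** *Let $f$ be $\mu$-strongly convex with $\mu>0$, and let (1.2) hold. For every initial point, the sequence generated by (1.1) satisfies $x^k\to x^\star$, and the objective of (D) at $y^k$ converges to its minimum. Moreover,*
$$
\sum_{k\ge1}\mathcal R(x^k,y^{k-1})^2<\infty,\qquad\text{and hence}\qquad\min_{1\le k\le T}\mathcal R(x^k,y^{k-1})=o(1/\sqrt T).
$$

*Proof.* Let $h=1/(16p-8)$, so that $h\le\tau\mu$. Put $\tilde x^k=x^k-x^\star$, $v^k=\tau K^{\mathsf T}(y^k-y^\star)$, and
$$
F(z)=\tau\big(f(x^\star+z)-f(x^\star)+\langle K^{\mathsf T}y^\star,z\rangle\big)-\tfrac h2\|z\|^2 .
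$$
This function is closed, convex and nonnegative, and $F(0)=0$. For $k\ge1$, (1.1) gives
$$
\xi^k:=\tilde x^{k-1}-(1+h)\tilde x^k-v^{k-1}\in\partial F(\tilde x^k),\qquad v^k-v^{k-1}=W(2\tilde x^k-\tilde x^{k-1}).\tag{3.6}
$$

First we prove summability. With $\varepsilon$ from Lemma 3.3 and $\rho=1/(1+h)$,
$$
\Pi(q):=\frac{w(2+\varepsilon+w)}{w+h}=\sum_{j\ge1}\pi_j(1-q^j),
$$
where $\pi_1=\rho+(3+\varepsilon)h\rho^2$ and $\pi_j=h\rho^j((3+\varepsilon)\rho-1)$ for $j\ge2$. All $\pi_j$ are positive.

Introduce the formal series $\tilde x(q)=\sum_{k\ge1}\tilde x^kq^k$ and $\xi(q)=\sum_{k\ge1}\xi^kq^k$. Eliminating $v$ from (3.6) gives
$$
\Pi\xi=-G_\varepsilon\tilde x+g,\qquad g(q)=\frac{2+\varepsilon+w}{w+h}\,q\,(w\tilde x^0-v^0+qW\tilde x^0).
$$
The coefficients $g^k$ decay geometrically. Lemma 2.2 gives $\sum_{k=1}^T\langle\tilde x^k,(\Pi\xi)^k\rangle\ge0$. Hence, with $C$ independent of $T$,
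$$
\sum_{k=1}^T\langle\tilde x^k,(G_\varepsilon\tilde x)^k\rangle\le C\max_{1\le k\le T}\|\tilde x^k\|.
$$

The left side does not change if $\tilde x(q)$ is truncated at degree $T$. Since $G_\varepsilon$ is analytic on the closed unit disc, we may apply Parseval's identity and (3.4) to the truncated polynomial. We obtain
$$
c_0\Big(\|\tilde x^T\|^2+\sum_{k=2}^T\|x^k-x^{k-1}\|^2+\sum_{k=1}^T\langle\tilde x^k,W\tilde x^k\rangle\Big)\le C\max_{1\le k\le T}\|\tilde x^k\| .
$$
This holds for all $T$. The first term shows that $\sup_{k\ge1}\|\tilde x^k\|\le C/c_0$, so both series converge.

By Lemma 3.2, $\langle z,Wz\rangle$ dominates a positive multiple of $\|Kz\|^2$. Thus
$$
r_k:=\|x^k-x^{k-1}\|+\|Kx^k-b\|
$$
is square-summable. Since $\mathcal R(x^k,y^{k-1})\le\max\{1,\tau^{-1}\}r_k$, the assertions on the residual follow.

Next we identify the limit. Let $\Phi=(F+\frac h2\|\cdot\|^2)^*$. It is convex and nonnegative, $\Phi(0)=0$, and $\nabla\Phi$ is $1/h$-Lipschitz. Also
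$$
\Phi(-v^k)=\tau\big(f^*(-K^{\mathsf T}y^k)+\langle b,y^k\rangle+f(x^\star)\big),
$$
which is $\tau$ times the optimality gap in (D).

By (3.6), $\tilde x^k=\nabla\Phi(x^{k-1}-x^k-v^{k-1})$. With $C$ now a generic constant, it follows that
$$
\|\nabla\Phi(-v^{k-1})-\tilde x^k\|\le Cr_k,\qquad\|K\nabla\Phi(-v^{k-1})\|\le Cr_k .
$$
In addition, (1.1) gives $\|y^k-y^{k-1}\|\le Cr_k$. The descent lemma then yields $\Phi(-v^k)\le\Phi(-v^{k-1})+Cr_k^2$, so $\Phi(-v^k)$ converges. By convexity and the Cauchy–Schwarz inequality,
$$
\Phi(-v^{k-1})\le-\langle\nabla\Phi(-v^{k-1}),v^{k-1}\rangle\le Cr_k\|y^{k-1}-y^\star\|\le C\sqrt k\,r_k .
$$
As $\liminf\sqrt k\,r_k=0$, the limit is zero. Finally, $\|\nabla\Phi\|^2\le2\Phi/h$ gives $\nabla\Phi(-v^{k-1})\to0$, and hence $\tilde x^k\to0$. ∎

In particular, every cluster point of $\{y^k\}$ solves (D). We do not claim that the whole dual sequence converges.

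### 3.3 Tightness of Condition (1.2)

Throughout this subsection $\theta=0$ and $b=0$. For a subspace $\mathcal S$, let $W_{\mathcal S}$ be the compression of $W$ to $\mathcal S$, and let $\mathbb I_{\mathcal S}$ be the indicator function of $\mathcal S$.

**Lemma 3.5.** *Let $0<h<1/4$ and $f=\frac h{2\tau}\|\cdot\|^2+\mathbb I_{\mathcal S}$, where $K$ is injective on $\mathcal S$. Suppose that $W_{\mathcal S}$ has an eigenvalue $\lambda=h/(1+\mathrm i\delta)$ with $\delta$ real and $\delta^2\ge4h/(1-h)$. Then $\{x^k\}$ is unbounded for some initial point.*

*Proof.* For $x^0\in\mathcal S$, eliminating $y$ from (1.1) gives
$$
(1+h)x^{k+2}-(2+h)x^{k+1}+x^k+W_{\mathcal S}(2x^{k+1}-x^k)=0 .
$$
By injectivity, every $x^1\in\mathcal S$ arises from some $y^0$. It therefore suffices to find a root with $|\zeta|>1$ of
$$
(1+h)\zeta^2-(2+h-2\lambda)\zeta+1-\lambda=0.\tag{3.7}
$$
Put $\zeta=(s+1)/(s-1)$, so that $|\zeta|>1$ means $\operatorname{Re}s>0$. With $A=2+4/h>18$, the equation becomes
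$$
(s+2+\mathrm i\delta)^2=\Delta:=7-\delta^2-A+\mathrm i\delta(4-A),
$$
and $s=1$ is not a solution.

The number $\Delta$ has a square root with real part greater than $2$ exactly when $\operatorname{Re}\Delta+(\operatorname{Im}\Delta)^2/16>4$. This inequality reads $\delta^2A(A-8)>16(A-3)$. It holds because $\delta^2\ge16/(A-6)$ and $A(A-8)>(A-3)(A-6)$. ∎

**Theorem 3.6.** *Let $\tau,\mu>0$ and $0<\gamma\le1$. In each case below, there is an instance of (P) with $\mu$-strongly convex $f$ and a saddle point on which (1.1) has an unbounded primal sequence.*

*(a) The sweeps use two blocks and $p\le1/(16\tau\mu)$.*

*(b) The sweeps use three blocks, $\tau\mu\le1/25$, and $p$ is arbitrary.*

*Proof.* (a) Put $h=1/(16p)\ge\tau\mu$, and define $c\in(0,1)$ by $c^{2p-1}=1-h$. Let $K\in\mathbb R^{2\times4}$ have as rows the normals of the two lines in Lemma 2.1 with $\cos\phi=c$, each padded with two zeros. Then $\gamma W$ is the direct sum of (3.2) and a zero block, and $\alpha_2\ge\alpha_1\ge h$.

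Let $\delta=\beta_0/\sqrt{\alpha_1\alpha_2}$. By (3.3) and $h\le1/16$,
$$
\frac{\delta^2}{1+\delta^2}\ge4h(1-h)^2\ge\frac{4h}{1+3h},
$$
so $\delta^2\ge4h/(1-h)$. Put $a=\gamma h/(1+\delta^2)\le h$. Let $\mathcal S$ be spanned by the orthonormal vectors
$$
\sqrt{a/\alpha_j}\;\mathbf e_j+\sqrt{1-a/\alpha_j}\;\mathbf e_{j+2},\qquad j=1,2 .
$$
In this basis,
$$
W_{\mathcal S}=\frac h{1+\delta^2}\begin{pmatrix}1&-\delta\\ \delta&1\end{pmatrix},
$$
and Lemma 3.5 applies.

(b) Identify $\mathbb R^4$ with $\mathbb C^2$. Define $\varrho$ by $3\sqrt3\,p\varrho=\gamma/25$, and put $u_j=(\sqrt{1-\varrho},\ \sqrt\varrho\,e^{2\pi\mathrm ij/3})$ for $j=1,2,3$. Let the $j$-th block of $K$ be a real $2\times4$ matrix with kernel $\mathbb Cu_j$. Then $K$ is injective, $P_j=u_ju_j^*$, and
$$
P_3P_2P_1u_3=\nu^3u_3,\qquad \nu=1-\sqrt3\,\varrho\,e^{\mathrm i\pi/6},\qquad|\nu|\le1 .
$$
Hence $\lambda=\gamma^{-1}(1-\nu)\sum_{l=0}^{3p-1}\nu^l$ is an eigenvalue of $W$. Since $|\nu^l-1|\le l|1-\nu|$,
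$$
\lambda=\tfrac1{25}e^{\mathrm i\pi/6}(1+\varepsilon'),\qquad|\varepsilon'|\le\tfrac1{50}.
$$
Thus $\arg\lambda$ lies between $28^\circ$ and $32^\circ$. Writing $\lambda=h/(1+\mathrm i\delta)$, we find $h=|\lambda|/\cos(\arg\lambda)\in(1/25,1/20)$ and $\delta^2>1/4>4h/(1-h)$. Lemma 3.5 applies with $\mathcal S=\mathbb R^4$. ∎

**Corollary 3.7.** *Let $\gamma=1$. Let $p^\star$ be the least number of two-block sweeps for which $x^k\to x^\star$ on all $\mu$-strongly convex instances and from all initial points. Then*
$$
\frac1{16\tau\mu}<p^\star\le\Big\lceil\frac1{16\tau\mu}+\frac12\Big\rceil .
$$

**Remark 3.8.** A margin of order $1/p$ above $\gamma=3/4$ is also needed in (1.2). Take the matrix $K$ of part (a) with $c=1-\frac1{2p}$, and let $\mathcal S=\mathbb R\mathbf e_2$ and $h=1/(16p-8)$. Then (3.7) has a root $\zeta\le-1$ whenever $\gamma\le\frac34\alpha_2/(1+h/2)$. Here $\alpha_2>1+\frac1{4ep}$, while $h/2\le\frac1{16p}$.

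## 4 The Earth Mover's Distance Revisited

Consider the grid of nodes $u=(i,j)$ with $0\le i<M$ and $0\le j<N$. For a function $y$ on the nodes, put
$$
(\nabla y)_{ij}=(y_{i+1,j}-y_{ij},\ y_{i,j+1}-y_{ij}),
$$
omitting any component whose edge leaves the grid. A flux $x=(x_u)$ has the same format. Given probability vectors $\rho^0,\rho^1$, the problem studied in [10, 12, 14] is
$$
\min_x\ \sum_u\|x_u\|\quad\text{s.t.}\quad Kx=\rho^0-\rho^1,\qquad K=-\nabla^{\mathsf T}.\tag{4.1}
$$
Those papers multiply $K$ by a grid constant. This only rescales $y$, $\theta$ and $b=\rho^0-\rho^1$. It does not affect the theorem below, because the vector $b$ that we construct can be made arbitrarily small.

The two blocks are the two parity classes of $i+j$. We call the class updated first *red* and the other *black*.

**Theorem 4.1.** *Let $\tau,\gamma>0$ and $\theta\ge0$ be arbitrary, and let either class be red. Suppose that*

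*(a) $M=N=4$ and $p\ge2$, or*

*(b) $M\ge2p+4$, $N\ge4$ and $p\ge1$.*

*Then there are positive probability vectors $\rho^0,\rho^1$ for which (1.1), applied to (4.1), has a periodic orbit with nonconstant $x^k$. The KKT residual is bounded away from zero along this orbit.*

The idea is as follows. We start from an optimal flux to which a circulation can be added at no cost. Tilting the flux directions by a small angle turns the circulation into a slow, weakly damped oscillation. The curvature of the Euclidean norm at one node then contributes a further damping term. This term is a square when $B$ is symmetric, but for Gauss–Seidel sweeps it can be negative. We make the two contributions cancel and then apply the implicit function theorem.

### 4.1 A Nearly Degenerate Flux

The *active* nodes are $u_1=(1,0)$, $u_2=(2,0)$, $u_3=(2,1)$ and their mirror images $u_4,u_5,u_6$ under $(i,j)\mapsto(j,i)$. In case (b) we add $u_7=(2p+2,0)$. Let $\mathcal A$ be the set of active nodes. We distinguish one of them: $u_*=u_3$ in case (a), and $u_*=u_7$ in case (b).

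Let $a_1,a_2,a_3$ be real numbers with
$$
a_2>a_3,\qquad a_3\ne0 .\tag{4.2}
$$
For a parameter $\epsilon$, define the unit vectors
$$
\begin{gathered}
n_1=\tfrac1{\sqrt2}(\sin a_1\epsilon-\cos a_1\epsilon,\ \sin a_1\epsilon+\cos a_1\epsilon),\\
n_2=(\sin a_2\epsilon,\ \cos a_2\epsilon),\qquad n_3=(\sin a_3\epsilon,\ -\cos a_3\epsilon).
\end{gathered}
$$
Exchanging the two components of these vectors gives $n_4,n_5,n_6$. In case (b), $n_7$ is a fixed unit vector sufficiently close to $(1,1)/\sqrt2$.

The edges belonging to the active nodes contain exactly one cycle, namely
$$
(1,1),\ (1,0),\ (2,0),\ (2,1),\ (2,2),\ (1,2),\ (0,2),\ (0,1).\tag{4.3}
$$
So vectors prescribed on $\mathcal A$ are the gradient of a potential if and only if their circulation around (4.3) vanishes. The potential can be chosen to depend linearly on them.

**Lemma 4.2.** *For all small $\epsilon>0$ there is a potential $\varphi_\epsilon$ with $(\nabla\varphi_\epsilon)_{u_l}=n_l$ on $\mathcal A$ and $\|(\nabla\varphi_\epsilon)_u\|<1$ for $u\notin\mathcal A$.*

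*Proof.* Define $\varphi_0$ by the following table. It is zero outside the table, and entries outside the grid are dropped.

| | $i=0$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|---|
| $j=4$ | $0$ | $1/2$ | $0$ | $0$ | $0$ |
| $j=3$ | $0$ | $1$ | $1/2$ | $0$ | $0$ |
| $j=2$ | $0$ | $1$ | $0$ | $1/2$ | $0$ |
| $j=1$ | $1/\sqrt2$ | $\sqrt2$ | $1$ | $1$ | $1/2$ |
| $j=0$ | $1/\sqrt2$ | $1/\sqrt2$ | $0$ | $0$ | $0$ |

In case (b), overwrite the values at $(2p+3,0)$ and $(2p+2,1)$ by the two components of $n_7$, and the value at $(2p+3,1)$ by $1/2$.

By inspection, $\nabla\varphi_0$ has the required values on $\mathcal A$ for $\epsilon=0$. Its norm is less than $1$ at all other nodes except $(3,0)$ and $(0,3)$, where it equals $(0,1)$ and $(1,0)$.

By mirror symmetry the circulation of the $n_l$ vanishes for every $\epsilon$. Hence there is a potential $\varphi_\epsilon=\varphi_0+O(\epsilon)$ with the required gradient on $\mathcal A$. At $(3,0)$ the first component of its gradient is $O(\epsilon)$, and the second is
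$$
\cos a_2\epsilon+\sin a_3\epsilon-\sin a_2\epsilon=1-(a_2-a_3)\epsilon+O(\epsilon^2).
$$
By (4.2) the norm there is less than $1$ for small $\epsilon>0$. The node $(0,3)$ is treated in the same way. ∎

Let $c_l(\epsilon)=Kn_l$, where $n_l$ is regarded as a flux supported at $u_l$. Let $c_\perp(\epsilon)=Kn_*^\perp$, where $n_*^\perp$ is the direction at $u_*$ rotated by a right angle. Writing $\mathbf e_{ij}$ for the indicator of a node, we have at $\epsilon=0$
$$
c_1=(\mathbf e_{20}-\mathbf e_{11})/\sqrt2,\qquad c_2=\mathbf e_{20}-\mathbf e_{21},\qquad c_3=\mathbf e_{22}-\mathbf e_{21}.
$$
Thus $c_1(0),\dots,c_6(0)$ span the zero-sum vectors supported on the hexagon
$$
\mathcal H=\{(1,1),(2,0),(2,1),(2,2),(1,2),(0,2)\}.
$$
Up to scaling, their only linear relation is $\sum_{l=1}^6t_lc_l(0)=0$, with $t=(\sqrt2,-1,1,-\sqrt2,1,-1)$.

Let $\mathcal C$ be the span of $c_l(0)$ over all active nodes, and put $d=\sum_{l=1}^6t_lc_l'(0)$. Then
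$$
d=2a_1g_1+a_2g_2-a_3g_3+(\text{a zero-sum vector supported on }\mathcal H),\tag{4.4}
$$
where $g_1=\mathbf e_{10}-\mathbf e_{01}$, $g_2=\mathbf e_{30}-\mathbf e_{03}$ and $g_3=\mathbf e_{31}-\mathbf e_{13}$.

### 4.2 The Sign of the Damping Term

Write $Q=D(I-P)$, where $D$ is the diagonal of $Q$. The entry $P_{uu'}$ is positive for adjacent nodes and zero otherwise. Induction over the half-sweeps gives
$$
(Bg)_u=\Big(\sum_{l=0}^{2p-2}P^lD^{-1}g\Big)_u\quad(u\text{ red}),\qquad
(Bg)_u=\Big(\sum_{l=0}^{2p-1}P^lD^{-1}g\Big)_u\quad(u\text{ black}).\tag{4.5}
$$
Exchanging the colours therefore transposes $B$. Also $QBg=g$ at every black node, because the last half-sweep solves the black equations.

On zero-sum vectors define $[g,g']=\gamma^{-1}\tau\,g^{\mathsf T}Bg'$. By Lemma 3.2, $[g,g]>0$ for $g\ne0$. Define the Schur complement of this form with respect to $\mathcal C$ by
$$
[g,g']_{\mathcal C}=[g,g'-c'],
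$$
where $c'\in\mathcal C$ is determined by $[c,g'-c']=0$ for all $c\in\mathcal C$. Making the analogous correction in the first argument gives the same form. It depends only on classes modulo $\mathcal C$, and $[g,g]_{\mathcal C}>0$ for $g\notin\mathcal C$.

**Lemma 4.3.** *One can choose $a_1,a_2,a_3$ satisfying (4.2), and $n_7$ in case (b), so that with $c_\perp=c_\perp(0)$,*
$$
[d,c_\perp]_{\mathcal C}\,[c_\perp,d]_{\mathcal C}<0.\tag{4.6}
$$

*Proof.* *Case (a).* The product in (4.6) is unchanged when $B$ is transposed. We may therefore assume that the nodes with $i+j$ odd are black.

The reflection $(i,j)\mapsto(j,i)$ commutes with $B$ and preserves $\mathcal C$. The vector $d$ is antisymmetric under it. The antisymmetric part of $c_\perp=\pm(\mathbf e_{21}-\mathbf e_{31})$ is $\mp g_3/2$ modulo $\mathcal C$. Thus the product equals $\frac14[d,g_3]_{\mathcal C}[g_3,d]_{\mathcal C}$. We show that
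$$
[g_1,g_3]_{\mathcal C}=0,\qquad[g_3,g_1]_{\mathcal C}\ne0.\tag{4.7}
$$

Modulo $\mathbf e_{20}-\mathbf e_{02}\in\mathcal C$, the vector $Qg_1$ is a positive multiple of $g_1$. Since $g_1$ is supported on black nodes, $(Qg_1)^{\mathsf T}Bg=g_1^{\mathsf T}g=0$ for every $g\in g_3+\mathcal C$. This proves the first relation.

For the second, take $g\in g_1+\mathcal C$ with $[c,g]=0$ for all $c\in\mathcal C$, and put $y=Bg$. Both $g$ and $y$ are antisymmetric. Since $y$ is constant on $\mathcal H$, it vanishes there, and it also vanishes on the diagonal.

Suppose that $[g_3,g_1]_{\mathcal C}=0$, that is, $y_{31}=0$. The only red nodes with $i>j$ are $(2,0)$ and $(3,1)$, so $y$ vanishes at all red nodes. The black equation at $(2,1)$ then shows that $g$ vanishes at $(2,1)$. Now $Pg_1$ is a nonzero multiple of $\mathbf e_{20}-\mathbf e_{02}$. Hence $D^{-1}g$ is a nonzero multiple of $g_1+\nu Pg_1$ for some real $\nu$. The red part of (4.5) gives
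$$
\phi(P^2)Pg_1=0,\qquad\phi(s)=(1+\nu)(1+s+\dots+s^{p-2})+\nu s^{p-1}.
$$

The antisymmetric red vectors form a plane with basis $\mathbf e_{20}-\mathbf e_{02}$, $g_3$. In this basis $P^2$ has positive entries. It therefore has two distinct real eigenvalues, and $Pg_1$ is not an eigenvector. The eigenvalues are nonnegative because $P$ is similar to a symmetric matrix. So $\phi$ has two distinct nonnegative roots.

This is impossible. By Descartes' rule of signs $\phi$ has at most one positive root. If $\phi(0)=0$, then $\phi=-s^{p-1}$ has none. This proves (4.7).

By (4.4), we can take $a_2=0$ and $d\equiv\pm(g_1+\varepsilon g_3)$ modulo $\mathcal C$, choosing the overall sign so that $a_3<0$. The product in (4.6) is then
$$
\tfrac14\,\varepsilon\,[g_3,g_3]_{\mathcal C}\big([g_3,g_1]_{\mathcal C}+\varepsilon[g_3,g_3]_{\mathcal C}\big).
$$
It is negative for a small $\varepsilon\ne0$ of suitable sign.

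*Case (b).* Take $(a_1,a_2,a_3)=(0,2,\pm1)$. By (4.5), $B_{uu'}=0$ if the graph distance between $u$ and $u'$ is at least $2p$. At distance $2p-1$, the entry is positive if $u$ is black and zero if $u$ is red.

Let $n\in\mathbb R^2$ be a flux at $u_7$. The vector $Kn$ is supported on $(2p+2,0)$, $(2p+2,1)$ and $(2p+3,0)$. Its pairings with vectors supported on $\mathcal H$ therefore vanish in both orders. Its pairings with $d$ involve only the two pairs of nodes
$$
\{(3,0),(2p+2,0)\},\qquad\{(3,1),(2p+2,1)\}.
$$
Both pairs are at distance $2p-1$, and $(3,0)$ and $(3,1)$ have opposite colours. It follows that $n\mapsto[d,Kn]$ and $n\mapsto[Kn,d]$ are nonzero linear functionals. One is proportional to $a_2$ and the other to $a_3$.

The vanishing of the pairings with $\mathcal H$ gives
$$
[d,c_\perp]_{\mathcal C}=[d,c_\perp]-\frac{[d,c_7][c_7,c_\perp]}{[c_7,c_7]} .
$$
This is zero only if the functionals $n\mapsto[d,Kn]$ and $n\mapsto[Kn_7,Kn]$ are proportional. The form $[Kn,Kn']$ is nondegenerate on $\mathbb R^2$, so this happens for only one line of directions $n_7$. The same argument applies to $[c_\perp,d]_{\mathcal C}$.

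Choose $n_7$ close to $(1,1)/\sqrt2$ and off these two lines. The product in (4.6) is then nonzero, and it changes sign with $a_3$. ∎

### 4.3 A Resonant Linearization

Fix the choices of Lemma 4.3. Let $W_{\mathcal A}$ be the principal submatrix of $W$ on fluxes supported on $\mathcal A$. For a second parameter $\ell$, let $\Lambda$ be block diagonal with blocks $n_ln_l^{\mathsf T}$, with $\ell\,n_*^\perp(n_*^\perp)^{\mathsf T}$ added to the block at $u_*$. For $\zeta\ne0$, with $q=1/\zeta$ and $w=1-q$, define
$$
\mathcal M(\zeta;\epsilon,\ell)=w(I-q\Lambda)+(1-w^2)W_{\mathcal A}\Lambda .
$$

**Lemma 4.4.** *There are arbitrarily small $\epsilon_0,\ell_0>0$, an integer $L$, and a nonreal $L$-th root of unity $\zeta_0$ with the following properties.*

*(i) The map $(\epsilon,\ell)\mapsto\det\mathcal M(\zeta_0;\epsilon,\ell)\in\mathbb C\cong\mathbb R^2$ vanishes at $(\epsilon_0,\ell_0)$ and has an invertible Jacobian there.*

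*(ii) $\mathcal M(\zeta;\epsilon_0,\ell_0)$ is invertible whenever $\zeta^L=1$ and $\zeta\notin\{1,\zeta_0,\bar\zeta_0\}$.*

*Proof.* First we compute the determinant. Let $\Gamma(\epsilon)$ be the Gram matrix of the vectors $c_l(\epsilon)$ for the form $[\cdot,\cdot]$. Let $\Gamma_+(\epsilon)$ be the Gram matrix with $c_\perp(\epsilon)$ appended. Put
$$
\chi(s,\epsilon)=\det(sI+(1-s)\Gamma),\qquad\chi_+(s,\epsilon)=\det(sI+(1-s)\Gamma_+).
$$
Write $\mathcal M$ in the basis $n_l,n_l^\perp$. For $u_l\ne u_*$, the column of $n_l^\perp$ is $wn_l^\perp$. In the column of $n_*^\perp$, use $w(1-q\ell)=(1-\ell)w+\ell w^2$. By linearity in that column,
$$
\det\mathcal M=w^{|\mathcal A|-1}\Theta,\qquad\Theta=(1-\ell)\,w\,\chi(w^2,\epsilon)+\ell\,\chi_+(w^2,\epsilon).\tag{4.8}
$$

Let $\Gamma_0$ be the Gram determinant of the vectors $c_l(0)$ with $l\ne3$. It is positive, because their Gram matrix has a positive definite symmetric part. Replacing $c_3$ by $\sum t_lc_l(\epsilon)=\epsilon d+O(\epsilon^2)$ shows that
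$$
\chi(0,\epsilon)=\Gamma_0[d,d]_{\mathcal C}\,\epsilon^2+O(\epsilon^3).
$$
Also, $\partial_s\chi(0,0)$ is the sum of the principal minors of $\Gamma(0)$ of order $|\mathcal A|-1$. This sum is $\|t\|^2\Gamma_0=8\Gamma_0$. The same computation applies to $\chi_+$. Up to terms $O(|s|^2+|s\epsilon|+|\epsilon|^3)$, we get
$$
\chi=\kappa(s+E\epsilon^2),\qquad\chi_+=\kappa_+(s+E_+\epsilon^2),
$$
where $\kappa,\kappa_+>0$ and
$$
E=\frac{[d,d]_{\mathcal C}}8,\qquad E_+=E-\frac{[d,c_\perp]_{\mathcal C}[c_\perp,d]_{\mathcal C}}{8[c_\perp,c_\perp]_{\mathcal C}} .
$$
By (4.6), $E_+>E>0$.

Second, we place a root on the unit circle. Substitute $\zeta=e^{\mathrm i\omega}$, $\epsilon=\omega\hat\epsilon$ and $\ell=\omega\hat\ell$. Then $\omega^{-3}\Theta$ extends analytically to $\omega=0$, where it equals
$$
\mathrm i\kappa(E\hat\epsilon^2-1)+\hat\ell\,\kappa_+(E_+\hat\epsilon^2-1).
$$
This function has a zero with invertible Jacobian at $(\hat\epsilon,\hat\ell)=(E^{-1/2},0)$. The implicit function theorem continues it to an analytic curve $(\hat\epsilon(\omega),\hat\ell(\omega))$ of such zeros.

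Along this curve $(1-\ell)\chi=-\ell\chi_+/w$. We have $w^2=-\omega^2+\mathrm i\omega^3+O(\omega^4)$, and $\chi$ has real coefficients. Taking imaginary parts therefore gives
$$
\kappa\omega^3+O(\omega^4)=\hat\ell\,\big(\kappa_+(E_+/E-1)\omega^2+O(\omega^3)\big).
$$
Hence $\epsilon>0$ and $\ell>0$ for all small $\omega>0$.

Finally, we choose $\omega$ so as to avoid other resonances. Along the curve, $\zeta^{2|\mathcal A|+2}\Theta$ is a monic real polynomial in $\zeta$ whose coefficients are analytic in $\omega$. At $\omega=0$ its root $\zeta=1$ has multiplicity exactly three. For small $\omega>0$, the three roots near $1$ are thus $e^{\pm\mathrm i\omega}$ and one real root. None of them can violate (ii).

By Puiseux's theorem, each remaining root is a convergent series in a fractional power of $\xi=\omega/2\pi$, with limit different from $1$. Such a root either stays off the unit circle for all small $\xi>0$, or has the form $e^{2\pi\mathrm i\phi(\xi)}$. In the latter case $\phi$ is a real Puiseux series with $\phi(0)\notin\mathbb Z$. Since $\xi\phi'(\xi)\to0$, we can fix an arbitrarily small $\xi_0>0$ such that
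$$
\phi(\xi_0)-\xi_0\phi'(\xi_0)\notin\mathbb Z
$$
for each of these finitely many $\phi$.

By Dirichlet's simultaneous approximation theorem, there are integers $L'\to\infty$ along which $L'\xi_0$ and all the $L'\phi(\xi_0)$ tend to $0$ modulo $1$. Let $j$ be the integer nearest to $L'\xi_0$, and put $L=L'+1$. Then $j-L\xi_0\to-\xi_0$, and so
$$
L\phi(j/L)\equiv\phi(\xi_0)-\xi_0\phi'(\xi_0)+o(1)\pmod 1 .
$$
For large $L'$ none of these numbers is an integer. The choice $\omega=2\pi j/L$ proves the lemma. ∎

### 4.4 Proof of Theorem 4.1

We continue the resonant mode to an exact orbit. This is the usual two-parameter argument for a resonance tongue [1], which we carry out directly.

The proximal map of $\tau\|\cdot\|$ on $\mathbb R^2$ equals $J(z)=z-\tau z/\|z\|$ when $\|z\|>\tau$, and is zero otherwise. We look for an $L$-periodic sequence $z^k$ of fluxes on $\mathcal A$, and put
$$
x^{k+1}=J(z^k)\ \text{ nodewise},\qquad v^k=x^k-z^k .
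$$
A bar denotes the mean over one period. We impose two conditions. The first is
$$
v^k-v^{k-1}-W_{\mathcal A}(2x^k-x^{k-1}-\bar x)=0\quad\text{for all }k.\tag{4.9}
$$
The second is
$$
\text{the vectors }\ \bar n_l:=\overline{z_l/\|z_l\|}\ \text{ have zero circulation around (4.3)}.\tag{4.10}
$$

Introduce a third parameter $\upsilon$ by replacing the angle $a_3\epsilon$ in $n_6$ by $a_3\epsilon+\upsilon$. For a small $\sigma$ and a real $L$-periodic sequence $\psi$ with mean zero, set
$$
z_l^k=(\tau+\sigma)n_l+\sigma\psi_l^k\quad(u_l\ne u_*),\qquad z_*^k=\frac\tau{1-\ell}\,n_*+\sigma\psi_*^k .
$$
The left side of (4.9) has mean zero and vanishes at $\sigma=0$. After division by $\sigma$, it is a smooth function $\mathcal F_1(\psi,\epsilon,\ell,\upsilon,\sigma)$ with values in the mean-zero sequences. Let $\mathcal F_2$ be the circulation in (4.10).

For $R>0$ and a unit vector $n$, the derivative of $J$ at $Rn$ is $nn^{\mathsf T}+(1-\tau/R)n^\perp(n^\perp)^{\mathsf T}$. Consequently $\mathcal F_1$ is linear in $\psi$ at $\sigma=0$. At $\sigma=\upsilon=0$, it acts on the Fourier mode $\zeta^k$ as the matrix $-\mathcal M(\zeta;\epsilon,\ell)$.

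By Lemma 4.4(i), $\mathcal M(\zeta_0;\epsilon_0,\ell_0)$ has corank one. Let $r$ and $r'$ be its right and left null vectors, with $0<\|r\|\le1/2$. Put $\psi_0^k=\operatorname{Re}(\zeta_0^kr)$. Then $(\mathcal F_1,\mathcal F_2)$ vanishes at $(\psi_0,\epsilon_0,\ell_0,0,0)$. Its derivative there with respect to $(\psi,\epsilon,\ell,\upsilon)$ is surjective, for the following reasons.

- By Lemma 4.4(ii), the range of $\partial_\psi\mathcal F_1$ consists of the mean-zero sequences whose Fourier coefficient at $\zeta_0$ is annihilated by $r'^*$. It has real codimension two.
- By Jacobi's formula and Lemma 4.4(i), the numbers $r'^*(\partial_\epsilon\mathcal M)r$ and $r'^*(\partial_\ell\mathcal M)r$ are linearly independent over $\mathbb R$. So $\partial_\epsilon\mathcal F_1$ and $\partial_\ell\mathcal F_1$ span a complement of that range.
- At $\sigma=0$ we have $\mathcal F_2=\pm(\cos a_3\epsilon-\cos(a_3\epsilon+\upsilon))$. At $\upsilon=0$ its derivatives in $\psi,\epsilon,\ell$ vanish, while its derivative in $\upsilon$ is $\pm\sin a_3\epsilon_0\ne0$.

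The implicit function theorem now gives solutions of (4.9) and (4.10) for all small $\sigma>0$, with $(\psi,\epsilon,\ell,\upsilon)\to(\psi_0,\epsilon_0,\ell_0,0)$ as $\sigma\to0$. For small $\sigma$ they satisfy $\|z_l^k\|>\tau$ at every active node.

Extend $x^k$ by zero outside $\mathcal A$, and put $b=K\bar x$. By (4.10) there is a potential $\bar y$ with $\nabla\bar y=\bar n$ on $\mathcal A$, and we can choose it so that $\bar y\to\varphi_{\epsilon_0}$ as $\sigma\to0$.

The increments $\gamma^{-1}B(K(2x^k-x^{k-1})-b)$ sum to zero over a period. Let $y^k$ be the periodic sequence with these increments and with mean $\bar y$. By construction, the second line of (1.1) holds.

It remains to check the first line.

- On $\mathcal A$, the sequences $\tau K^{\mathsf T}y^k$ and $v^k$ have the same increments, by (4.9), and the same mean $-\tau\bar n$. Thus $x^k-\tau K^{\mathsf T}y^k=z^k$, whose proximal image is $x^{k+1}$.
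- Outside $\mathcal A$ we have $x_u^k=0$. Since $y^k-\bar y=O(\sigma)$, Lemma 4.2 gives $\|(\nabla y^k)_u\|<1$. The proximal step therefore returns zero.

Hence $(x^k,y^k)$ is a periodic orbit of (1.1). If $x^k$ were constant, (4.9) would make $v^k$ and $z^k$ constant, contradicting $\psi\ne0$. No point of the orbit is a saddle point, because saddle points are fixed by (1.1). The residual $\mathcal R(x^k,y^k)$ thus takes finitely many values, all of them positive.

Finally, $b$ has zero sum and is of size $O(\ell_0+\sigma)$. For small $\ell_0$ and $\sigma$, the vectors $\rho^0=\frac1{MN}\mathbf 1+\frac b2$ and $\rho^1=\frac1{MN}\mathbf 1-\frac b2$ are positive probability vectors. ∎

**Remark 4.5.** Case (b) includes $M=N=256$, $p=2$, $\theta=0$ and all the stepsizes tested in [14]. Our orbits have long periods, start from specially chosen points, and belong to mass distributions that are close to each other. The theorem therefore rules out a general convergence guarantee, but it does not conflict with the good behaviour observed in [12, 14] on particular data.

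## 5 Conclusions

For strongly convex objectives, i-eBALM needs $1/(16\tau\mu)$ two-block Gauss–Seidel sweeps, up to an additive term of less than $3/2$. This number does not depend on the constraint matrix, and no such bound exists for three blocks when $\tau\mu\le1/25$. For the earth mover's distance, no choice of stepsizes and no number of sweeps gives convergence on all instances. The symmetric sweeps of [3, 11, 14] thus provide a guarantee that ordinary sweeps cannot.

Two questions remain open. One is whether cycles exist for every $p$ on every fixed large grid. The other is whether finitely many sweeps suffice on a fixed grid when the Euclidean norm in (4.1) is replaced by the $\ell_1$ norm.
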